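\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\po}{\mathrm{o}}
\newcommand{\counter}{\mathrm{c}}
\newcommand{\AD}{\mathrm{AD}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\val}{val}

\title{Attack--Defense Trees Encode Two-Player Binary Zero-Sum Perfect-Information Games in Nearly the Information-Theoretic Minimum Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many basic actions an attack--defense tree needs in order to reproduce the outcome of every pure strategy profile of a finite two-player win--lose game with perfect information. Let $H$ be the number of bits needed to name one strategy of each player, up to equivalence. We show that the answer lies between $H$ and $O(H\log^2H)$, whatever the size of the game tree. For complete alternating trees with fixed branching and $L$ leaves, $\sqrt L\cdot2^{O(\log^*L)}$ actions suffice and $\sqrt L$ can be necessary, whereas the known translation uses $\Theta(L)$. Conversely, for an attack--defense tree without repeated actions, we determine exactly the least number of leaves of a game that reproduces it.
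\end{abstract}

\section{Introduction}

An attack--defense tree~\cite{KMRS} describes a security scenario by refining goals conjunctively or disjunctively and by attaching countermeasures to them. Its leaves are the basic actions of an attacker and a defender. Once both have decided which actions to perform, the tree determines who succeeds. The algebraic form of such a tree is called an \emph{ADTerm}.

Kordy, Mauw, Melissen and Schweitzer~\cite{KMMS} related ADTerms to two-player binary zero-sum extensive form games. They translate a game into an ADTerm, and each strategy into a set of basic actions, so that every pair of strategies keeps its outcome. Their term copies the game tree and spends a basic action on every move. This settles what ADTerms can express, and it raises a quantitative question: \emph{how many basic actions does a game really need?}

There is one evident lower bound. Strategies that behave differently must receive different sets of actions. So if the players have $N_\pp$ and $N_\po$ inequivalent strategies, the term needs at least $H=\log N_\pp+\log N_\po$ actions. For arbitrary outcome tables this bound is very weak: by counting, most $N\times N$ tables need $\Omega(N)$ actions. For games, $H$ can be anything from logarithmic to linear in the size of the tree.

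Our main result is that, for games with perfect information, the evident bound is always nearly attained. A single ADTerm with $O(n\log^2n)$ actions, none of them repeated, reproduces all games with $H\le n$. For complete alternating trees with fixed branching we narrow the gap to a factor $2^{O(\log^*L)}$. Such a game with $L$ leaves thus needs only about $\sqrt L$ actions, even when every one of its last moves matters. The saving is possible because subgames can share a subterm. The difficulty is that the players must put the subgame that is actually played into the same subterm, although neither knows which subgame it is. We also treat the reverse direction, where the translation of~\cite{KMMS} is designed to preserve winning strategies only. For terms without repeated actions we find the exact price of preserving all outcomes.

Earlier work touches the question from two sides. Ianovski~\cite[Sect.~2.2.2]{Ian} observes that Boolean games can be exponentially more succinct than game trees, and need never be more than polynomially larger. In complexity theory, our measure is within a constant factor of the \emph{bipartite formula size} of the outcome table, a model introduced in~\cite{PRS} and studied for lower bounds and algorithms in~\cite{Tal,KKLMO}. A game tree is then a deterministic communication protocol. To our knowledge, the best general simulation of a protocol by a bipartite formula was the direct one, which is linear in the size of the tree, like the translation of~\cite{KMMS}. For $m$ alternating bits from each party it gives $O(4^m)$. We obtain $2^{m+O(\log^*m)}$, and the base $2$ is optimal.

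We borrow several tools. Giving each item a majority of its copies in an expander is an idea of Upfal and Wigderson~\cite{UW}. Hashing two sets so that common elements meet in a bin is used, with a small failure probability, in circuits for set intersection~\cite{PSWW}. We also use heavy paths~\cite{ST} and the rank bound for protocols~\cite{MS}. The new ingredients are a decomposition of an arbitrary game whose cost is charged to the number of strategies, and the fact that the strategies of a complete tree admit error-free hashing with constantly many copies per item.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:ga} builds small ADTerms from games, and Section~\ref{sec:ag} builds smallest games from ADTerms. Proofs that are not given in the text are in the appendix.

\section{Preliminaries}\label{sec:pre}

We identify truth values with $0$ and $1$. Logarithms are binary, and $\log^*m$ is the number of times $\log$ must be applied to $m$ to reach a value at most $1$.

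\subsection{Attack--Defense Trees}

The players are the proponent $\pp$ and the opponent $\po$, and $-s$ is the adversary of player $s$.

\begin{definition}
An \emph{ADTerm of type $s$} is a basic action of $s$, or $\vee^s(t_1,\dots,t_k)$ or $\wedge^s(t_1,\dots,t_k)$ with $k\ge1$ and all $t_i$ of type $s$, or $\counter^s(t_1,t_2)$ with $t_1$ of type $s$ and $t_2$ of type $-s$. The \emph{size} $|t|$ is the number of occurrences of basic actions in $t$. The term is \emph{repetition-free} if no action occurs twice.
\end{definition}

A \emph{basic assignment} $\beta^s$ gives truth values to the actions of $s$. Terms are evaluated by reading $\vee^s$ and $\wedge^s$ as usual and $\counter^s(t_1,t_2)$ as $t_1\wedge\neg t_2$. In a term of type $s$, player $s$ is \emph{successful} if the term is true, and $-s$ is successful otherwise. We put $\val_t(\beta^\pp,\beta^\po)=1$ if $\pp$ is successful, and $0$ otherwise.

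\subsection{Games and Their Strategies}

\begin{definition}
A \emph{game} is a finite rooted tree whose internal nodes are owned by $\pp$ or $\po$ and whose leaves are labelled $1$ (a win for $\pp$) or $0$ (a win for $\po$). A \emph{strategy} $\sigma^s$ picks a child at every node of $s$. The \emph{outcome} $\out_g(\sigma^\pp,\sigma^\po)$ is the label reached by following both strategies from the root.
\end{definition}

In~\cite{KMMS} the owners alternate. This can be arranged by inserting forced moves, which changes neither outcomes nor the number of leaves.

A strategy $\sigma^s$ \emph{allows} a node $v$ if it moves towards $v$ at every proper ancestor of $v$ owned by $s$. The play visits exactly the nodes allowed by both strategies. A node \emph{offers} a label if it has a leaf child with that label. An \emph{antichain} is a set of nodes none of which is a proper ancestor of another.

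\begin{definition}
The \emph{row} of a strategy of $s$ is the function that sends each strategy of $-s$ to the outcome. Strategies with the same row are \emph{equivalent}. We write $N_s(g)$ for the number of distinct rows of $s$, and $N^*_s(g)$ for the number of non-constant ones. We set
\[H(g)=\log N_\pp(g)+\log N_\po(g).\]
\end{definition}

We identify a node with the subgame rooted at it.

\begin{example}\label{ex:stop}
Let $2\ell$ nodes on a path belong alternately to $\pp$ and $\po$. Each owner may stop and win, and $\pp$ wins if nobody stops. A strategy amounts to a stopping time in $\{1,\dots,\ell+1\}$, and $\pp$ wins if his time is at most that of $\po$. The game has $2\ell+1$ leaves, but $H=2\log(\ell+1)$.
\end{example}

\begin{lemma}\label{lem:rows}
Let $v$ be a node of $g$ with children $v_1,\dots,v_k$.
\begin{enumerate}
\item[(a)] If $-s$ owns $v$, then $N_s(v)=\prod_iN_s(v_i)$.
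\item[(b)] If $s$ owns $v$, then $N^*_s(v)=\sum_iN^*_s(v_i)$, and $N_s(v)\ge N_s(v_i)+\sum_{j\ne i}N^*_s(v_j)$ for every $i$.
\item[(c)] If one strategy of $s$ allows all nodes of an antichain $X$, then $\prod_{x\in X}N_s(x)\le N_s(g)$.
\end{enumerate}
\end{lemma}

A constant is a row of $s$ exactly when $s$ can force that label. Hence (a) and (b) compute $H(g)$ bottom-up in polynomial time.

\subsection{Realization}

The next definition isolates the property that Theorem~2 of~\cite{KMMS} establishes for the linear translation. In communication complexity it is known as an embedding~\cite{JKZ}.

\begin{definition}
An ADTerm $t$ \emph{realizes} a game $g$ if there are maps $\mu^s$ from the strategies of $s$ to the basic assignments of $s$ such that
\[\val_t(\mu^\pp(\sigma^\pp),\mu^\po(\sigma^\po))=\out_g(\sigma^\pp,\sigma^\po)\quad\text{for all }\sigma^\pp,\sigma^\po.\]
The least size of such a term is $\AD(g)$. In the same way, $g$ \emph{realizes} $t$ if each player's basic assignments can be mapped to his strategies so that all outcomes are preserved.
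\end{definition}

Inequivalent strategies have different images under $\mu^s$, so $t$ contains at least $\log N_s(g)$ actions of $s$. Therefore
\begin{equation}\label{eq:lower}
\AD(g)\ge H(g).
\end{equation}

As in~\cite{KMMS}, the maps need not be surjective. One more action ensures that the unused assignments do not affect who wins.

\begin{proposition}\label{prop:win}
If $t$ realizes $g$, then some term of size $|t|+1$ realizes $g$ in such a way that a strategy wins against all strategies if and only if its image is successful against all basic assignments.
\end{proposition}

\begin{proof}
By backward induction, some player $s$ has a winning strategy. Let $w$ be a fresh action of $s$, set to true exactly by his winning strategies. Take $\vee^s(t,w)$ if $t$ has type $s$, and $\counter^{-s}(t,w)$ otherwise. If $w$ is true, $s$ is successful against every assignment. If $w$ is false, the term behaves like $t$. So it realizes $g$. Every non-winning strategy of either player loses to some strategy, and its image loses to the image of that strategy. \qed
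\end{proof}

\section{From Games to ADTerms}\label{sec:ga}

We first show how many subgames can share few subterms. We then apply this to complete trees, and finally to arbitrary games.

\subsection{Sharing Subterms}

\begin{definition}
A \emph{shape} $F$ is a tree of $\vee$ and $\wedge$ gates in which each leaf is marked $\pp$ or $\po$. Its size $|F|$ is its number of leaves. It \emph{fits} a Boolean function $f(x,y)$ if it computes $f$ after suitable Boolean functions of $x$ are placed at the $\pp$-leaves and suitable Boolean functions of $y$ at the $\po$-leaves.
\end{definition}

A shape with functions at its leaves is a bipartite formula. Every shape fits both constants. An \emph{$\ell$-bit race} is a function
\begin{equation}\label{eq:race}
(w^\pp\wedge[a^\pp<a^\po])\ \vee\ (w^\po\wedge[a^\po<a^\pp]),
\end{equation}
where the bit $w^s$ and the number $a^s\in\{0,\dots,2^\ell-1\}$ depend only on the input of $s$.

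\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(a)] For each shape $F$, one repetition-free ADTerm of size at most $2|F|$ realizes all games $g$ such that $F$ fits $\out_g$.
\item[(b)] One shape of size $4\ell$ fits all equality tests between an $\ell$-bit function of $x$ and an $\ell$-bit function of $y$. One shape of size at most $8\ell+2$ fits all $\ell$-bit races.
\end{enumerate}
\end{lemma}

Each player will hold a set of items, such as the subgames his strategy allows, and will distribute them over \emph{slots} without seeing the other set. The number of slots depends on how many sets can occur.

\begin{definition}
Let $k,\gamma\ge1$ be integers. A family of subsets of a finite set $U$ is \emph{$(k,\gamma)$-sparse} if it is closed under subsets, has no member with more than $k$ elements, and has at most $(2k/j)^{\gamma j}$ members with $j$ elements for $1\le j\le k$.
\end{definition}

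\begin{lemma}\label{lem:slots}
Let $\mathcal F$ be $(k,\gamma)$-sparse and $M=128(\gamma+2)k$. There are partial maps $\pi_X\colon\{1,\dots,M\}\to X$, for $X\in\mathcal F$, such that for all $X,Y\in\mathcal F$ and $u\in X\cap Y$, some slot $z$ has $\pi_X(z)=\pi_Y(z)=u$.
\end{lemma}

A conjunction can check that a slot received the same item from both players, and then evaluate that item. This gives the following lemma.

\begin{lemma}\label{lem:share}
For every shape $F$ and all integers $k,\gamma,\lambda\ge1$ there is a shape of size $128(\gamma+2)k(|F|+4\lambda)$ that fits every function
\[f(x,y)=\bigvee_{u\in S^\pp(x)\cap S^\po(y)}f_u(x,y)\]
for which $F$ fits each $f_u$, and all sets $S^\pp(x)$ and $S^\po(y)$ lie in one $(k,\gamma)$-sparse family over a set $U$ with $|U|+2\le2^\lambda$.
\end{lemma}

The family of all subsets of $U$ with at most $k$ elements is $(k,\lambda)$-sparse, because $|U|^j\le2^{\lambda j}$. So if we only know that the sets have at most $k$ elements, the size is
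\begin{equation}\label{eq:generic}
O\bigl(k\lambda(|F|+\lambda)\bigr).
\end{equation}

\subsection{Complete Games}

\begin{definition}
For $b\ge2$, a \emph{$(b,m)$-game} is a complete $b$-ary tree of depth $2m$ with arbitrary leaf labels, in which $\pp$ moves at even depths and $\po$ at odd depths. It has $L=b^{2m}$ leaves.
\end{definition}

A strategy allows $b^m=\sqrt L$ leaves, a count familiar from the best case of alpha--beta search~\cite{KM}. The sets allowed by strategies are also far from arbitrary. In the next lemma, $\gamma$ does not grow with the depth.

\begin{lemma}\label{lem:sparse}
In a $(b,m)$-game, let $1\le h\le m$. The sets of nodes of depth $2h$ that are allowed by a single strategy, of either player, form a $(b^h,\,3\lceil\log b\rceil+3)$-sparse family.
\end{lemma}

We cut the game about $\log m$ rounds above the leaves, where a subgame is just large enough to pay for checking its name, and recurse.

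\begin{theorem}\label{thm:complete}
For $b\ge2$ and $m\ge1$, one repetition-free ADTerm of size at most
\[2\,b^m\,\bigl(2048\lceil\log b\rceil\bigr)^{\log^*m+2}\]
realizes all $(b,m)$-games. If every node of depth $2m-1$ of a $(b,m)$-game $g$ offers both labels, then $\AD(g)\ge b^m$. For these games and fixed $b$,
\[\sqrt L\le\AD(g)\le\sqrt L\cdot2^{O(\log^*L)}.\]
\end{theorem}

In the translation of~\cite{KMMS}, each action depends on the choice at no more than one node. Our saving requires giving this up. In the games of the lower bound, each of the $L/b$ last decision nodes affects some outcome. If every action depends on the choices at no more than $q$ nodes, then at least $L/(bq)$ actions are needed.

The construction also applies to communication protocols, where we let the transcript determine the output.

\begin{corollary}\label{cor:protocol}
If a Boolean function has a deterministic protocol in which each party sends at most $m\ge1$ bits, it has a bipartite formula of size $O(m^22^m)$. If the parties alternate after every bit, size $2^{m+O(\log^*m)}$ suffices, and some such functions require size $2^m$.
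\end{corollary}

\subsection{Arbitrary Games}

Example~\ref{ex:stop} shows that a strategy may allow exponentially more than $H(g)$ nodes. We therefore use whole paths as items.

Call a game \emph{reduced} if every internal node has at least two children, has both labels below it, and has a different owner than its parent. Every game can be reduced without changing $H$, as the proof of Theorem~\ref{thm:main} shows.

\begin{definition}
Let $g$ be a reduced game that is not a leaf, and let $T$ be the tree of its internal nodes. A \emph{tip} is a leaf of $T$, and a \emph{fork} is a node with at least two children in $T$. The components of $T$ after deleting the forks are the \emph{chains}.

For each node of $T$ that is not a tip, with owner $s$, choose a child in $T$ that maximizes $N^*_s$. The edge to this child is \emph{heavy}, and the other edges of $T$ are \emph{light}. The components of $T$ after deleting the light edges are the \emph{heavy paths}.
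\end{definition}

Each heavy path ends in a tip and is a concatenation of forks and chains, which we call its \emph{segments}. The first node of a heavy path or chain is its \emph{top}. The next lemma says that there are few heavy paths, and that a strategy meets still fewer.

\begin{lemma}\label{lem:paths}
Let $g$ be reduced, not a leaf, and $H(g)\le n$, where $n\ge2$.
\begin{enumerate}
\item[(a)] If one strategy of $s$ allows an antichain $X$ of internal nodes, then $|X|\le n$ and $\sum_{x\in X}\log N_s(x)\le n$.
\item[(b)] There are at most $n^2$ heavy paths and fewer than $2n^2$ chains. Each heavy path has fewer than $2n^2$ segments.
\item[(c)] Each strategy allows the tops of at most $4n$ heavy paths.
\end{enumerate}
\end{lemma}

On a heavy path, it is enough to compare the segments in which the two players would leave it, unless both leave within the same chain. Chains can be arbitrarily long, so we measure them as follows.

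\begin{definition}
Cut a chain $Q$ between two consecutive nodes whenever one offers a label and the other offers the opposite label. The pieces are the \emph{runs} of $Q$. If there are $\rho$ runs, the \emph{weight} of $Q$ is $\ell(Q)=\lceil\log\rho\rceil+1$. A strategy \emph{stops on} $Q$ if it allows the top of $Q$ and moves to a leaf at some node of $Q$.
\end{definition}

\begin{lemma}\label{lem:chains}
Under the assumptions of Lemma~\ref{lem:paths}, the chains on which one strategy stops have total weight at most $7n$.
\end{lemma}

The outcome is now a disjunction of races, one for each heavy path allowed by both players and one for each chain on which both stop. Sharing subterms between these races gives our main theorem.

\begin{theorem}\label{thm:main}
For every integer $n\ge2$ there is a repetition-free ADTerm of size $O(n\log^2n)$ that realizes every game $g$ with $H(g)\le n$.
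\end{theorem}

Together with~\eqref{eq:lower}, this locates $\AD(g)$ for each individual game.

\begin{corollary}
Every game $g$ with $H=H(g)\ge2$ satisfies $H\le\AD(g)\le O(H\log^2H)$. In particular, $\AD(g)$ can be approximated within a factor $O(\log^2H)$ in polynomial time.
\end{corollary}

\section{From ADTerms to Games}\label{sec:ag}

The reverse translation of~\cite{KMMS} has linear size and preserves winning strategies. It is not claimed to preserve the outcome of every profile, and no small game can do so in general, since ADTerms express set disjointness. Lower bounds for read-once formulas in communication complexity use this observation~\cite{JKZ}. For our measure there is an exact answer.

As for games, the \emph{row} of a basic assignment $\beta^\pp$ is the function $\val_t(\beta^\pp,\cdot)$. Consider the game in which $\pp$ announces his row and, unless the row is constant, $\po$ then announces the outcome. The next theorem states that further interaction never saves a single leaf.

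\begin{theorem}\label{thm:reverse}
Let $t$ be a repetition-free ADTerm with $r$ distinct non-constant rows and $e$ distinct constant rows. The least number of leaves of a game that realizes $t$ is exactly $2r+e$. This number is at most $2^{\lfloor|t|/2\rfloor+1}$.
\end{theorem}

\begin{example}
The term $\vee^\pp(\counter^\pp(a_1,d_1),\dots,\counter^\pp(a_m,d_m))$ describes $m$ attacks, each with its own defense. Distinct non-empty sets of attacks give distinct non-constant rows, and the empty set gives a constant row. So the smallest game has $2^{m+1}-1$ leaves, one less than the general bound.
\end{example}

\section{Conclusion}

The number of basic actions needed to reproduce a game is governed by the number of its inequivalent strategies, and the size of its tree plays no further role up to a factor $O(\log^2H)$. For complete games with fixed branching the factor is $2^{O(\log^*L)}$. In the opposite direction, a repetition-free ADTerm may need an exponentially larger game, and a two-move game is always optimal. The two formalisms therefore differ sharply in succinctness once all outcomes are to be kept.

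Our terms preserve outcomes and, by Proposition~\ref{prop:win}, winning strategies. They do not preserve the layout of the game tree. The bounds are asymptotic, with large constants, and the maps on strategies come from a probabilistic argument. We do not know whether $\AD(g)=O(H(g))$, even for complete binary games.

\appendix
\section{Appendix: proofs}

\begin{proof}[Lemma~\ref{lem:rows}]
(a) Player $s$ chooses strategies in the subgames independently, and $-s$ can enter any of them. So rows at $v$ correspond bijectively to tuples of rows at the children.

(b) The rows at $v$ are the rows at the children, viewed as functions of the whole strategy of $-s$. Rows at different children depend on disjoint parts of that strategy, so they can coincide only if they are constant. Both statements follow.

(c) We use induction on the tree. The claim is clear if $X$ is empty or consists of the root. Otherwise, if $s$ owns the root, then $X$ lies in the subtree of one child and we apply (b). If $-s$ owns the root, we multiply the inequalities for the children and apply (a). \qed
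\end{proof}

\begin{proof}[Lemma~\ref{lem:shape}]
(a) Turn the gates into $\vee^\pp$ and $\wedge^\pp$, each $\pp$-leaf into a fresh action of $\pp$, and each $\po$-leaf into $\counter^\pp(u,v)$ with fresh actions $u$ of $\pp$ and $v$ of $\po$. The action at a $\pp$-leaf receives the value of the leaf function. At an $\po$-leaf, $u$ is always true and $v$ receives the negated value of the leaf function.

(b) Let $a_i$ and $c_i$ be the bits of the two numbers, most significant first. Equality is $\bigwedge_i((a_i\wedge c_i)\vee(\neg a_i\wedge\neg c_i))$. Writing $a',c'$ for the numbers without their first bits, we have
\[[a<c]=(\neg a_1\wedge c_1)\vee\bigl((\neg a_1\vee c_1)\wedge[a'<c']\bigr),\]
where the second disjunct is omitted for one-bit numbers. A comparison thus takes at most $4\ell$ leaves, and~\eqref{eq:race} takes at most $8\ell+2$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:slots}]
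Divide the slots into $D=4(\gamma+2)$ blocks of size $32k$. Every $u\in U$ chooses one slot in each block, uniformly and independently. Let $\Gamma(u)$ be the set of its $D$ slots.

Fix $X\in\mathcal F$ with $j\ge1$ elements and reveal their $Dj$ choices one at a time. A choice is a \emph{repeat} if it equals an earlier one. Whatever the earlier choices are, this has probability at most $j/(32k)$. So the probability of at least $Dj/4$ repeats is at most
\[2^{Dj}\Bigl(\frac j{32k}\Bigr)^{Dj/4}=\Bigl(\frac j{2k}\Bigr)^{(\gamma+2)j}.\]
Summing over all non-empty $X\in\mathcal F$ gives at most $\sum_{j=1}^k(j/2k)^{2j}\le\sum_{j\ge1}4^{-j}<1$. We can therefore fix $\Gamma$ so that every non-empty $X\in\mathcal F$ has fewer than $D|X|/4$ repeats.

A slot chosen by $c\ge2$ elements of $X$ accounts for $c-1\ge c/2$ repeats. Hence fewer than $D|X|/2$ choices go to shared slots. So some $u\in X$ has more than $D/2$ slots that no other element of $X$ has chosen. Let $\pi_X$ send these slots to $u$, and continue defining $\pi_X$ by applying the same step to $X\setminus\{u\}\in\mathcal F$. No slot is assigned twice, because the slots given to $u$ were chosen by no remaining element.

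In the end, $\pi_X$ sends more than half of $\Gamma(u)$ to $u$, for each $u\in X$. If $u\in X\cap Y$, the two majorities of $\Gamma(u)$ intersect. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:share}]
The shape is $\bigvee_{z=1}^M(E_z\wedge F_z)$, where $M=128(\gamma+2)k$, each $E_z$ is the $\lambda$-bit equality shape, and each $F_z$ is a copy of $F$. It does not depend on $f$.

Given $f$, take the maps of Lemma~\ref{lem:slots}. Give distinct $\lambda$-bit codes to the elements of $U$ and to two extra symbols $\bot_\pp,\bot_\po$. For each $u$, fix leaf functions with which $F$ computes $f_u$. Player $s$, holding the set $X$, treats slot $z$ as follows. If $\pi_X(z)=u$, he supplies the code of $u$ to $E_z$ and sets his leaves of $F_z$ as in the formula for $f_u$. If $\pi_X(z)$ is undefined, he supplies the code of $\bot_s$ and sets those leaves to $0$. All these values depend only on his own input.

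Now $E_z$ is true exactly when both players put the same $u$ into slot $z$. In that case $u$ lies in both sets and $F_z$ has the value $f_u(x,y)$. By Lemma~\ref{lem:slots}, every common element occurs in this way. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sparse}]
Put $k=b^h$. The family is closed under subsets, and a strategy allows exactly $k$ nodes of depth $2h$. Given $1\le j\le k$, choose $i\le h$ with $b^i\le j<b^{i+1}$.

The $b^i$ nodes of depth $2i$ that a strategy allows are determined by its choices at its own allowed nodes of smaller depth. There are at most $b+\dots+b^i\le2j$ such nodes. Counting both players, at most $2b^{2j}$ sets of depth $2i$ arise. Each has $k^2/b^i\le bk^2/j$ descendants of depth $2h$. Using $\binom Nj\le(4N/j)^j$, the number of members with $j$ elements is at most
\[2b^{2j}\Bigl(\frac{4bk^2}{j^2}\Bigr)^j=2b^{3j}\Bigl(\frac{2k}j\Bigr)^{2j}\le\Bigl(\frac{2k}j\Bigr)^{(3\lceil\log b\rceil+3)j},\]
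where the last step uses $2k/j\ge2$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:complete}]
Put $\kappa=\lceil\log b\rceil$. We construct a shape $F_m$ that fits the outcome functions of all $(b,m)$-games. These are constant for $m=0$, so $F_0$ is a single leaf.

For $m\ge1$ let $m'=\lfloor\log m\rfloor$ and $h=m-m'\ge1$. Let $U$ be the set of nodes of depth $2h$, let $S^s$ consist of those allowed by $\sigma^s$, and let $f_u$ be the outcome of the $(b,m')$-game at $u$. The sets $S^\pp$ and $S^\po$ share exactly the node of $U$ on the play. So the outcome is $\bigvee_{u\in S^\pp\cap S^\po}f_u$.

Let $F_m$ be the shape of Lemma~\ref{lem:share} for $F=F_{m'}$, $k=b^h$, $\gamma=3\kappa+3$ and $\lambda=2h\kappa+1$. It fits the outcome by Lemma~\ref{lem:sparse}. We have $128(\gamma+2)\le1024\kappa$. Since $m<2^{m'+1}$, we also have $4\lambda\le12m\kappa\le24\kappa b^{m'}$. Thus $\varphi(m)=|F_m|/b^m$ satisfies
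\[\varphi(0)=1,\qquad\varphi(m)\le1024\kappa\,\bigl(\varphi(m')+24\kappa\bigr).\]
Let $\nu(m)$ be the number of steps $m\mapsto\lfloor\log m\rfloor$ needed to reach $0$. Induction gives $\varphi(m)\le(2048\kappa)^{\nu(m)+1}$, and $\nu(m)\le\log^*m+1$. Lemma~\ref{lem:shape}(a) yields the term.

For the lower bound, a strategy of $\po$ allows an antichain of $b^m$ nodes of depth $2m-1$. Each offers both labels, so it has $N_\po=2$. By Lemma~\ref{lem:rows}(c), $\log N_\po(g)\ge b^m$, and~\eqref{eq:lower} applies. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:protocol}]
The protocol tree is a game, and each input determines a strategy. There are at most $4^m$ leaves, and each input allows at most $2^m$ of them. Take the leaves labelled $1$ as items and put $f_u=1$. Then~\eqref{eq:generic}, with $k=2^m$ and $\lambda=2m+1$, gives the first bound.

An alternating protocol can be padded to a $(2,m)$-game, so $F_m$ fits its function. Finally, the outcome function of a $(2,m)$-game has such a protocol. For the games of the lower bound in Theorem~\ref{thm:complete}, $\po$ has at least $2^{2^m}$ rows, so every bipartite formula has at least $2^m$ leaves marked $\po$. \qed
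\end{proof}

\begin{proof}[Lemma~\ref{lem:paths}]
We first show that every internal node $v$ with owner $s$ satisfies
\begin{equation}\label{eq:two}
N_s(v)\ge2\quad\text{and}\quad N^*_{-s}(v)\ge1.
\end{equation}
If $s$ had only one row at $v$, it would be a row at two different children, and hence constant. Every leaf is reached by some profile, so all leaves below $v$ would have the same label. This is excluded in a reduced game. Two distinct rows of $s$ differ at some strategy of $-s$, and the row of that strategy is not constant. This proves~\eqref{eq:two}.

(a) The bound on the sum is Lemma~\ref{lem:rows}(c). For the bound on $|X|$, we may assume that the root is not in $X$. For $x\in X$, let $x'=x$ if $s$ owns $x$, and let $x'$ be the parent of $x$ otherwise. Then $x'$ is allowed and owned by $s$. If $x'\ne x$, the strategy picks $x$ at $x'$. In both cases, every allowed node in the subtree of $x'$ is $x'$ itself or lies in the subtree of $x$. So the subtree of $x'$ contains no element of $X$ other than $x$. The nodes $x'$ therefore form an antichain of size $|X|$. By~\eqref{eq:two} and Lemma~\ref{lem:rows}(c), $2^{|X|}\le N_s(g)\le2^n$.

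(b) For $v\in T$, let $E(v)$ be the number of tips in the subgame $v$, and let $E_s(v)$ be the largest number of them allowed by one strategy of $s$ in that subgame. All these numbers are $1$ at a tip. At any other node, with owner $s$ and children $v_i$ in $T$, we have $E_s(v)=\max_iE_s(v_i)$ and $E_{-s}(v)=\sum_iE_{-s}(v_i)$. Induction gives $E(v)\le E_\pp(v)E_\po(v)$, as in the product inequality for read-once formulas in~\cite{JKZ}. By (a), the total number $E$ of tips is at most $n^2$.

There are $E$ heavy paths and at most $E-1$ forks. Each chain ends in a tip or in the parent of a fork, so there are at most $2E-1$ chains. Two chains are never adjacent, so a heavy path has at most $2E-1$ segments.

(c) The internal nodes allowed by a strategy of $s$ form a subtree $T'$ of $T$ containing the root. The number of allowed tops of heavy paths is one more than the number of light edges in $T'$. By (a), $T'$ has at most $n$ leaves.

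A node of $-s$ in $T'$ keeps all its children from $T$. If it has $d\ge1$ of them, it contributes $d-1$ light edges. The sum of $d-1$ over all non-leaves of a tree is its number of leaves minus one. So the nodes of $-s$ contribute at most $n-1$ light edges.

Now let $v\in T'$ be owned by $s$, and suppose that the strategy takes a light edge to $v_1$ while the heavy edge leads to $v_2$. Then $N^*_s(v_2)\ge N^*_s(v_1)$. Also $N^*_s(v_2)\ge1$ by~\eqref{eq:two}, since $-s$ owns $v_2$. Hence $N_s(v_1)\le N^*_s(v_1)+2\le3N^*_s(v_2)$, and Lemma~\ref{lem:rows}(b) gives
\[N_s(v)\ge N_s(v_1)+N^*_s(v_2)\ge\tfrac43N_s(v_1).\]
Let $q(v)$ be the number of such edges in the subtree of $T'$ at $v$. By this inequality and Lemma~\ref{lem:rows}(a,b), induction on $T'$ gives $N_s(v)\ge(4/3)^{q(v)}$. So the nodes of $s$ contribute at most $n/\log(4/3)<3n$ light edges. The total number of allowed tops is at most $4n$. \qed
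\end{proof}

\begin{proof}[Lemma~\ref{lem:chains}]
Let $Q$ be a chain with top $v$ and $\rho$ runs, and let $s$ be either player. We claim that $N_s(v)\ge(\rho-1)/8$.

Taking every second cut gives at least $(\rho-1)/2$ disjoint pairs of consecutive nodes. In each pair, the node of $s$ offers some label $c$ and the node of $-s$ offers $1-c$. For at least half of the pairs we can take the same $c$. List these pairs from the top as $A_1,A_2,\dots$

For odd $i$, let $\sigma_i$ be a strategy of $s$ that follows $Q$ to its node in $A_i$ and moves to the label $c$ there. Let $i<j$ be odd. Consider a strategy of $-s$ that follows $Q$ to its node in $A_{i+1}$ and moves to the label $1-c$ there. Against it, $\sigma_i$ yields $c$ and $\sigma_j$ yields $1-c$. So the $\sigma_i$ are pairwise inequivalent, which proves the claim. It follows that $\rho\le9N_s(v)$, and therefore
\[\ell(Q)\le\log N_s(v)+6.\]

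If the top of another chain is a descendant of $v$, the path to it passes through all of $Q$. A strategy that stops on $Q$ does not allow that top. So the tops of the chains on which one strategy stops form an allowed antichain. By Lemma~\ref{lem:paths}(a), the total weight of these chains is at most $n+6n$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Let $H(g)\le n$. We construct a shape that fits $\out_g$ and depends only on $n$.

\emph{Reduction.} Apply the following operations as long as possible: replace a subtree that has an internal root and only one label by a leaf; contract a node with one child; merge an internal node into its parent if they have the same owner. Each operation removes nodes, and it maps each player's old strategies onto his new ones while preserving outcomes. So $H$ is unchanged, and a shape that fits the new outcome function also fits the old one. We may thus assume that $g$ is reduced. We may also assume that it is not a leaf, since every shape fits constants. Put $\lambda=\lceil\log(2n^2+2)\rceil$.

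\emph{Races on heavy paths.} Number the segments of a heavy path $P$ from the top, starting at $1$. The \emph{exit} of $\sigma^s$ from $P$ is the first node of $s$ on $P$ at which $\sigma^s$ does not move along $P$. Let $a^s$ be the number of the segment containing the exit, or $2n^2$ if there is no exit. Let $w^s=1$ exactly if the exit exists and $\sigma^s$ moves there to a leaf labelled $1$. By Lemma~\ref{lem:paths}(b), this defines a $\lambda$-bit race $f_P$.

\emph{Races on chains.} Number the runs of a chain $Q$ from the top, starting at $0$. If $\sigma^s$ stops on $Q$, consider the first node of $Q$ at which it moves to a leaf. Let $r^s$ be the number of its run and $w^s$ the label of that leaf. Otherwise put $r^s=w^s=0$. With $a^\pp=2r^\pp$ and $a^\po=2r^\po+1$, this defines an $\ell(Q)$-bit race $f_Q$.

If both strategies stop on $Q$, then $f_Q$ equals the outcome. Indeed, the play enters $Q$ and ends at the earlier of the two nodes just considered. If $r^\pp\ne r^\po$, the race returns the label chosen there. If $r^\pp=r^\po$, it returns $w^\pp$. In this case the run has at least two nodes. Every node of a chain in a reduced game offers some label, so all nodes of this run offer one and the same label. Hence $w^\pp=w^\po$ is the outcome.

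\emph{The outcome.} We claim that
\begin{equation}\label{eq:decomp}
\out_g=\bigvee_{P:\text{ both allow its top}}f_P\quad\vee\quad\bigvee_{Q:\text{ both stop on it}}f_Q.
\end{equation}
If a disjunct $f_P$ is true, the play enters $P$, follows it to the earlier exit, and moves to a leaf labelled $1$. If a disjunct $f_Q$ is true, the outcome is $1$ by the previous paragraph.

Conversely, let the outcome be $1$. Let $v$ be the last internal node of the play, $s$ its owner, and $P$ its heavy path. Both strategies allow the top of $P$, and $v$ is the exit of $\sigma^s$. The exit of $\sigma^{-s}$, if it exists, comes after $v$. If it does not exist or lies in a later segment, then $f_P=1$. Otherwise the two exits are distinct nodes of one segment, which must be a chain $Q$. The top of $Q$ is on the play, and an exit in a chain is a move to a leaf. So both strategies stop on $Q$, and $f_Q=1$. This proves~\eqref{eq:decomp}.

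\emph{The size.} Apply Lemma~\ref{lem:share} to the first disjunction, with the heavy paths as items. By Lemma~\ref{lem:paths}, $\lambda$ bits suffice for the codes and we may take $k=4n$. By Lemma~\ref{lem:shape}(b) and~\eqref{eq:generic}, the resulting shape has size $O(n\lambda^2)$.

Split the second disjunction into classes $i=0,\dots,\lfloor\log 7n\rfloor$, where class $i$ consists of the chains with $2^i\le\ell(Q)<2^{i+1}$. By Lemma~\ref{lem:chains}, the classes contain every chain on which some strategy stops, and one strategy stops on at most $k_i=\lfloor7n/2^i\rfloor$ chains of class $i$. The shape for $2^{i+1}$-bit races fits all $f_Q$ in this class. Again $\lambda$ bits suffice for the codes. By~\eqref{eq:generic}, class $i$ costs
\[O\bigl(k_i\lambda(2^i+\lambda)\bigr)=O\bigl(n\lambda+n\lambda^2/2^i\bigr).\]
The sum over the $O(\log n)$ classes is $O(n\log^2n)$.

The disjunction of all these shapes depends only on $n$, has size $O(n\log^2n)$, and fits $\out_g$. Lemma~\ref{lem:shape}(a) completes the proof. \qed
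\end{proof}

\begin{proof}[Theorem~\ref{thm:reverse}]
The two-move game described before the theorem realizes $t$ and has $2r+e$ leaves.

For the lower bound, note that $\val_t$ is computed by a formula over $\neg$ and binary $\wedge$ in which each action occurs once. For such a formula $f$, let $B(f)$ consist of its non-constant rows and the constant function $1$, viewed as real functions of the actions of $\po$ in $f$. We show by induction that $B(f)$ is linearly independent.
\begin{itemize}
\item For an action of $\pp$ we have $B(f)=\{1\}$. For an action $y$ of $\po$ we have $B(f)=\{1,y\}$.
\item Negation keeps $1$ and replaces each other element $u$ by $1-u$. This preserves independence.
\item If $f=f_1\wedge f_2$, every element of $B(f)$ is a product $u_1u_2$ with $u_i\in B(f_i)$. The factors depend on disjoint sets of actions. So these products are the tensor products of two independent sets, and they are independent.
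\end{itemize}

Let $A$ be the matrix of $\val_t$ and $J$ the all-ones matrix. Let $e_c=1$ if the constant $c$ is a row of $A$, and $e_c=0$ otherwise. Applying the claim to $\val_t$ and to its negation shows that $A$ has rank $r+e_1$ and $J-A$ has rank $r+e_0$.

Suppose that $g$ realizes $t$. A leaf is reached exactly when both strategies allow it. So the pairs of assignments that lead to a given leaf form a product set, whose indicator matrix has rank at most $1$. These matrices sum to $A$ over the leaves labelled $1$, and to $J-A$ over the leaves labelled $0$. Hence $g$ has at least $(r+e_1)+(r+e_0)=2r+e$ leaves.

Finally, some player has at most $\lfloor|t|/2\rfloor$ actions. The game in which he announces his assignment and the other player announces the outcome realizes $t$ with at most $2^{\lfloor|t|/2\rfloor+1}$ leaves. \qed
\end{proof}

\end{document}
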